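\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\sign}{sign}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\bu}{\mathbf{u}}

\begin{document}
\title{A Converse Theorem for Convex Restriction in\\ Robust Nonlinear Model Predictive Control}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We bound the conservatism of a convex condition for robust model predictive control of nonlinear systems. Lee, Turitsyn, and Slotine enclose the nonlinearity in envelopes and obtain a convex condition that is sufficient for safety. For symmetric quadratic envelopes, we show that a convex sufficient condition of polynomial size is also necessary up to an explicit factor. It accepts every control trajectory that remains safe when the uncertainty set is enlarged by $1+\varepsilon$ and the envelopes are enlarged by $\kappa$. For fixed $\varepsilon$, the factor $\kappa$ is linear in the state and disturbance dimensions and polylogarithmic in the problem size, hence in the horizon. No stability, sparsity, or smallness of the uncertainty is assumed. The factor is optimal up to one logarithm among tubes that bound the linearization error separately at each time step, and no polynomial-time test achieves a constant factor unless $\mathrm{P}=\mathrm{NP}$. The result holds for explicit time-discretization and, under additional conditions, for implicit time-discretization.
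\end{abstract}

\section{Introduction}

Model Predictive Control (MPC) is widely used where constraints must hold despite disturbances and model errors. The usual guarantee is a tube that contains every possible state trajectory \cite{Mayne}. For nonlinear systems the tube is an outer approximation, so it can reject control actions that are safe. A designer would like to know how much is lost in this way, and how the loss grows with the prediction horizon.

Lee, Turitsyn, and Slotine \cite{Lee} write the dynamics as a fixed-point equation and search for a box that is mapped into itself. Their main result \cite[Theorems 3 and 4]{Lee} is a convex condition on the control trajectory that implies robust feasibility. The condition is only sufficient, and its size is exponential in the number of variables that share a nonlinear term.

Several other constructions give sharper tubes. Zonotopes propagate the linearization error without enclosing the state in a box \cite{Althoff}. System level synthesis optimizes bounds on this error together with a feedback law \cite{Leeman,Leeman2}, and tighter error bounds were developed in \cite{Fang}. Convex formulations with ellipsoidal and polytopic tubes appear in \cite{Buerger,Badalamenti}. For nonlinear dynamics, these works prove sufficiency and assess conservatism on examples.

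Exactness is known in special situations, such as certain nonlinear min-max problems \cite{Houska}, and convex hulls of reachable sets can be characterized under geometric assumptions \cite{Lew}. In robust convex optimization, a tractable condition is often proved to be tight up to an enlargement of the uncertainty \cite{BenTal}. We are not aware of a guarantee of this last kind for nonlinear tubes with a sublinear dependence on the horizon.

In this paper, we prove such a guarantee. The convex condition that we analyze combines the transformed coordinates of \cite{LeeSCR} with the directional tightening of \cite{Leeman}, and its sufficiency follows from known arguments. The new result is the converse. A tube treats all nonlinear terms as if they could be extreme simultaneously. In the actual system they cannot, and one term may even cancel the signal that drives another. Activating one term at a time avoids these problems but loses a factor proportional to the horizon. We instead construct a random trajectory whose correlations with a Gaussian vector are prescribed exactly, so that cancellations do not accumulate.

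The paper makes three contributions.
\begin{enumerate}
\item We prove that a convex quadratic condition of polynomial size is sufficient, and necessary up to a factor that is polylogarithmic in the horizon (Theorem~\ref{thm:main}). The condition of \cite{Lee} has no such converse for any finite factor.
\item We derive two-sided bounds on the optimal cost and the robustness margin, a horizon-independent factor for bounded and persistently disturbed systems, and a converse for the implicit scheme.
\item We show that the factor cannot be improved by more than one logarithm in a class that includes the tubes of \cite{Lee,Leeman,Leeman2,Fang}, and that achieving a constant factor is NP-hard.
\end{enumerate}

Section II states the problem. Section III presents the convex restriction and proves its converse. Section IV gives consequences for MPC, Section V gives examples and lower bounds, and Section VI concludes.

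\section{Problem Statement and Preliminaries}

Absolute values, squares, and inequalities of arrays are taken entrywise. The symbol $\|\cdot\|$ denotes the Euclidean or spectral norm, and $\|\cdot\|_F$ denotes the Frobenius norm.

\subsection{Dynamics and Uncertainty}
The state, control, and disturbance are $x_t\in\R^n$, $u_t\in\R^m$, and $w_t\in\R^r$. Starting from $x_0=w_{\rm init}$, for $t=1,\dots,N$,
\begin{equation}
\begin{aligned}
x_t&=x_{t-1}+hf_t(x_{t-1},u_t,w_t)&&\text{(explicit), or}\\
x_t&=x_{t-1}+hf_t(x_t,u_t,w_t)&&\text{(implicit).}
\end{aligned}\label{eq:dyn}
\end{equation}
The stacked trajectories are $\mathbf{x}$, $\bu$, and $\mathbf{w}$, and $\bu$ ranges over a fixed convex set. The uncertainty is
\[
\mathbf{w}=\mathbf{w}^{(0)}+S\omega,\qquad \omega\in\gamma\mathcal W,
\]
where $\mathcal W=\{\omega\mid\|\omega_b\|\le1,\ b=1,\dots,J\}$ and each block $\omega_b$ affects only one of $w_{\rm init},w_1,\dots,w_N$. This covers ellipsoids, intervals, and their products at each time step.

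For a matrix $R$ whose columns are partitioned in the same way, $\xi(R)$ is the vector with entries
\[
\xi_k(R)=\max_{\omega\in\mathcal W}R_k\omega=\sum_b\|R_{kb}\|.
\]

\subsection{Modeling the Nonlinearity}
We fix an affine approximation of each $hf_t$ and denote the residual by $d_t\in\R^n$. For the implicit scheme, we assume that the affine approximation of \eqref{eq:dyn} is uniquely solvable for $x_t$.

\begin{assumption}\label{as:env}
The residuals are continuous and satisfy
\begin{equation}
|d_{t,i}|\le\kappa\sum_{k\in\mathcal K_{t,i}}z_k^2\label{eq:env}
\end{equation}
with $\kappa=1$. Here the sets $\mathcal K_{t,i}$, which may be empty, partition $\{1,\dots,M\}$ in order of time, and each $z_k$ with $k\in\mathcal K_{t,i}$ is a given affine function of the arguments of $f_t$.
\end{assumption}

We call each index $k$ a \emph{channel} and take $M\ge1$. If the components of $f_t$ have $L_f$-Lipschitz gradients, one can use the Taylor approximation at a nominal point. The $z_k$ are then the coordinates of the deviation from that point, multiplied by $\sqrt{hL_f/2}$. We call this the \emph{standard envelope}; compare \cite[Corollary 1]{Lee}.

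Let $\mathcal F_\kappa$ be the class of all continuous models that have the given affine part and satisfy \eqref{eq:env}.

\subsection{Safety Constraints and Robust Feasibility}
Safety is expressed by $y<0$, where $y$ is a vector of affine functions of $(\mathbf{x},\bu,\mathbf{w})$. Convex obstacles are brought to this form by the supporting half-spaces of \cite[Lemma 4]{Lee}, which we regard as fixed.

\begin{definition}
A control trajectory belongs to $\mathcal U(\gamma,\kappa)$ if, for every model in $\mathcal F_\kappa$ and every $\omega\in\gamma\mathcal W$, equation \eqref{eq:dyn} has a safe solution.
\end{definition}

For the explicit scheme the solution is unique. The set $\mathcal U(\gamma,1)$ is the most that any sound method can certify from the affine part and the envelopes, regardless of computational cost. Our converse compares with these sets. It does not compare with methods that use further knowledge of $f_t$.

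\section{Convex Restriction and Its Converse}

We first state the restriction. We then introduce two tools, one that excites all channels together and one that controls their interaction, and combine them in the main theorem.

\subsection{Dynamics as a Linear System with Scalar Channels}
Split each residual as $d_{t,i}=\sum_{k\in\mathcal K_{t,i}}g_k$, where
\begin{equation}
g_k=d_{t,i}\,z_k^2\Big/\sum_{j\in\mathcal K_{t,i}}z_j^2\label{eq:split}
\end{equation}
and $g_k=0$ if the denominator vanishes. Then $g_k$ is continuous and $|g_k|\le\kappa z_k^2$. Solving the affine dynamics with $g$ as an input gives
\begin{equation}
\begin{aligned}
z&=\bar z(\bu)+R\omega+Kg,\\
y&=\bar y(\bu)+R^y\omega+K^yg,
\end{aligned}\label{eq:rep}
\end{equation}
and a similar formula for $\mathbf{x}$. The maps $\bar z$ and $\bar y$ are affine. The set of \emph{admissible pairs} is
\[
\mathcal A(\bu;\gamma,\kappa)=\{(\omega,g)\mid\omega\in\gamma\mathcal W,\ |g|\le\kappa z^2\}.
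\]

We call \eqref{eq:rep} \emph{causal} if the $z_k$ of step $t$ are affine in $(x_{t-1},u_t,w_t)$ and $x_t$ is affine in these variables and the $g_k$ of step $t$. In that case $K$ is strictly lower triangular and $\mathcal A$ is compact.

The explicit scheme is causal. Moreover, each admissible pair is the trajectory of a model with $d_{t,i}=\sum_{k\in\mathcal K_{t,i}}\theta_kz_k^2$ and constants $|\theta_k|\le\kappa$. Thus, for the explicit scheme,
\begin{equation}
\bu\in\mathcal U(\gamma,\kappa)\iff y<0\text{ on }\mathcal A(\bu;\gamma,\kappa).\label{eq:equiv}
\end{equation}

\subsection{Convex Restriction of Control Actions}
Let $\mathcal C(\gamma)$ be the set of $\bu$ for which some $\tau\in\R^M$ satisfies
\begin{subequations}\label{eq:cvx}
\begin{align}
|\bar z(\bu)|+\gamma\xi(R)+|K|\tau^2&\le\tau,\label{eq:cvxa}\\
\bar y(\bu)+\gamma\xi(R^y)+|K^y|\tau^2&<0.\label{eq:cvxb}
\end{align}
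\end{subequations}
These constraints are jointly convex in $(\bu,\tau,\gamma)$. They say exactly that $|z|\le\tau$ and $y<0$ on the tube
\[
\mathcal P(\tau)=\{(\omega,g)\mid\omega\in\gamma\mathcal W,\ |g|\le\tau^2\}.
\]

\begin{lemma}\label{lem:suff}
For both schemes, $\mathcal C(\gamma)\subseteq\mathcal U(\gamma,1)$. Suppose in addition that $y$ depends only on the states and that, within each envelope, different $z_k$ involve disjoint sets of coordinates of $(x,w)$. Then $\mathcal C(\gamma)$ contains every control trajectory certified by \cite[Theorem 4]{Lee} with the same envelopes.
\end{lemma}

Appendix~\ref{ap:suff} contains the proof. The disjointness condition holds for the standard envelope. Other envelopes are discussed in Section~\ref{sec:scale}.

\subsection{Simultaneous Excitation of the Channels}
Define
\begin{equation}
\begin{gathered}
\nu=n+r,\qquad L=2M+J,\\
\alpha=\min\big\{2\nu,\ \sqrt{6\nu\ln(6L)}\big\}.
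\end{gathered}\label{eq:alpha}
\end{equation}
Consider a matrix $T$ with rows indexed by $k$ and column blocks indexed by $b$, making $L$ items in total. We say that $T$ has \emph{order $\nu$} if these items can be listed so that
\begin{itemize}
\item $T_{kb}=0$ unless $b$ precedes $k$, and
\item for each $i$, the submatrix $H_i$ formed by the column blocks among the first $i$ items and the rows among the remaining items has rank at most $\nu$.
\end{itemize}
Scaling rows and column blocks preserves this property.

For a causal representation, $[R\ \ K]$ has order $\nu$, with each column of $K$ as one block. To see this, list the blocks of $w_{\rm init}$ first. Then list, for each $t$, the blocks of $w_t$, the rows of step $t$, and the columns of $K$ of step $t$. Across any cut, earlier inputs reach later rows only through their contribution to a single state, or to a single pair $(x_{t-1},w_t)$.

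\begin{lemma}\label{lem:gain}
If $T$ has order $\nu$, the matrix with entries $\|T_{kb}\|$ has norm at most $\alpha\|T\|$.
\end{lemma}

\begin{lemma}\label{lem:fact}
If $T$ has order $\nu$, there are matrices $V_b$ with a common number of columns and $\|V_b\|_F\le1$ such that, for every $k$,
\[
\Big\|\sum_bT_{kb}V_b\Big\|\ge\frac1\alpha\sum_b\|T_{kb}\|.
\]
\end{lemma}

The proofs are in Appendices~\ref{ap:gain} and~\ref{ap:fact}. Lemma~\ref{lem:gain} adapts the comparison of peak and RMS gains by Boyd and Doyle \cite{Boyd} to time-varying systems. Related estimates for matrix-weighted Hardy operators appear in \cite{Hardy}. The use of vector-valued inputs followed by Gaussian rounding comes from semidefinite relaxation \cite{Nesterov,BenTal}.

\subsection{Residuals with Prescribed Moments}
Let $G$ be a standard Gaussian row vector, and let $s$ be uniform on $[-1,1]$ and independent of $G$. The next lemma shows that a residual can be given any sufficiently small correlations with $s$ and $G$. It requires no lower bound on $|z|$ at individual outcomes.

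\begin{lemma}\label{lem:mom}
(a) Let $z$ be a bounded measurable function of $(s,G)$ with
\[
\max\{|\E z|,\|\E[zG]\|\}\ge\sigma>0,\qquad\E z^2\le\rho^2.
\]
Let the scalar $a$ and the row vector $v$ satisfy
\[
\max\{|a|,\|v\|\}\le\frac{\kappa\sigma^2}{20\ln(11\rho^2/\sigma^2)}.
\]
Then some function $g$ of $(s,G)$ satisfies $|g|\le\kappa z^2$, $\E g=0$, $\E[gs]=a$, and $\E[gG]=v$.

(b) If $V$ has as many columns as $G$ and $\|V\|_F\le1$, some vector function $\tilde\omega$ of $G$ satisfies $\|\tilde\omega\|\le1$, $\E\tilde\omega=0$, and $\E[\tilde\omega G]=\frac34V$.
\end{lemma}

The lemma is proved in Appendix~\ref{ap:mom}.

\subsection{Necessity of the Convex Restriction}

\begin{theorem}\label{thm:main}
Let $\gamma\ge0$ and $0<\varepsilon\le\alpha$, and set
\begin{equation}
\kappa_\varepsilon=320\,(2+\varepsilon)\,\frac{\alpha^2}{\varepsilon^2}\,\ln(11M^2).\label{eq:kappa}
\end{equation}
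For a causal representation and any $\bu$, let $\tau$ be the unique vector that satisfies \eqref{eq:cvxa} with equality. Then
\begin{equation}
\mathcal A(\bu;\gamma,1)\subseteq\mathcal P(\tau)\subseteq\conv\mathcal A(\bu;(1+\varepsilon)\gamma,\kappa_\varepsilon).\label{eq:tube}
\end{equation}
In particular, for the explicit scheme,
\begin{equation}
\mathcal U((1+\varepsilon)\gamma,\kappa_\varepsilon)\subseteq\mathcal C(\gamma)\subseteq\mathcal U(\gamma,1).\label{eq:sandwich}
\end{equation}
\end{theorem}

For fixed $\varepsilon$, we have $\kappa_\varepsilon=O(\nu\min\{\nu,\log L\}\log L)$. For $\varepsilon=\alpha$, both enlargement factors are $O(\sqrt\nu\log^{3/2}L)$. Neither factor depends on the system matrices, the size of the envelopes, $\gamma$, or $\bu$. Since $\mathbf{x}$ is affine in $(\omega,g)$, the inclusions \eqref{eq:tube} also hold for the corresponding sets of state trajectories.

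\begin{proof}
Since $K$ is strictly lower triangular, $\tau$ is determined recursively, and induction on $k$ gives $|z_k|\le\tau_k$ on $\mathcal A(\bu;\gamma,1)$. This is the first inclusion in \eqref{eq:tube}. Once the second is proved, \eqref{eq:sandwich} follows from \eqref{eq:equiv}, the convexity of $\{y<0\}$, and Lemma~\ref{lem:suff}.

Write $\kappa=\kappa_\varepsilon$, $\mathcal A'=\mathcal A(\bu;(1+\varepsilon)\gamma,\kappa)$, and $\eta=\varepsilon/(4\alpha)$. Then
\begin{equation}
\kappa\eta^2=20(2+\varepsilon)\ln(11M^2)\ge40,\qquad\kappa\eta\ge160.\label{eq:eta}
\end{equation}
Fix row vectors $p$ and $q$, let $\omega^*$ maximize $p\omega$ over $\gamma\mathcal W$, and put
\[
Y=p(\omega-\omega^*)+qg,\qquad\Delta=\max_{\mathcal A'}Y\ge0.
\]
The maximum of $Y$ over $\mathcal P(\tau)$ is $|q|\tau^2$. As $\conv\mathcal A'$ is compact, it suffices to prove $|q|\tau^2\le\Delta$.

\emph{Step 1: The effect of one channel.}
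Call a random element of $\mathcal A'$ \emph{centered} if its mean is $(\omega^*,0)$. The constant $(\omega^*,0)$ is an example. Every centered pair has $\E Y=0$ and $Y\le\Delta$, so $\E|Y|\le2\Delta$. Let $\rho_k$ be the supremum of $(\E z_k^2)^{1/2}$ over centered pairs. It is finite because $\mathcal A'$ is compact.

Given a centered pair and a channel $j$, keep $\omega$ and $g_1,\dots,g_{j-1}$. Set $g_j=\pm\kappa z_j^2$ with an independent fair sign, and set all later channels to zero. By triangularity, the new pair is admissible and centered. Averaging over the sign gives $\E|z_k|\ge\kappa|K_{kj}|\E z_j^2$ and $\E|Y|\ge\kappa|q_j|\E z_j^2$. Taking suprema, we obtain
\begin{equation}
\kappa|K_{kj}|\rho_j^2\le\rho_k,\qquad\kappa|q_j|\rho_j^2\le2\Delta.\label{eq:kick}
\end{equation}

\emph{Step 2: Channels that can be discarded.}
Let
\[
\mathcal J=\{k\mid\rho_k\le M\eta\tau_k\}.
\]
For $j\notin\mathcal J$ we have $\tau_j^2<\rho_j^2/(M\eta)^2$. Summing \eqref{eq:kick} over at most $M$ such indices and using \eqref{eq:eta} gives
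\begin{equation}
\sum_{j\notin\mathcal J}|q_j|\tau_j^2\le\frac{2\Delta}{\kappa M\eta^2}\le\frac\Delta2\label{eq:skip}
\end{equation}
and, for $k\in\mathcal J$,
\[
\sum_{j\notin\mathcal J}|K_{kj}|\tau_j^2\le\frac{\rho_k}{\kappa M\eta^2}\le\frac{\tau_k}{\kappa\eta}\le\frac{\tau_k}{12}.
\]
Define
\[
z^*=\bar z(\bu)+R\omega^*,\qquad t_k=\gamma\xi_k(R)+\sum_{j\in\mathcal J}|K_{kj}|\tau_j^2.
\]
Since $|\bar z_k(\bu)|\le|z_k^*|+\gamma\xi_k(R)$, equality in \eqref{eq:cvxa} yields
\begin{equation}
\tfrac{11}{12}\tau_k\le|z_k^*|+2t_k,\qquad k\in\mathcal J.\label{eq:keep}
\end{equation}

\emph{Step 3: A random trajectory.}
Scale $R$ by $\gamma$. Scale column $j$ of $K$ by $\tau_j^2$ if $j\in\mathcal J$, and by zero otherwise. Lemma~\ref{lem:fact}, applied to the scaled matrix $[R\ \ K]$, gives matrices $V_b$ and row vectors $v_j$ with $\|V_b\|_F\le1$ and $\|v_j\|\le1$ such that
\begin{equation}
\Big\|\gamma\sum_bR_{kb}V_b+\sum_{j\in\mathcal J}K_{kj}\tau_j^2v_j\Big\|\ge\frac{t_k}\alpha\label{eq:exc}
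\end{equation}
for all $k$. Let $\theta=3\varepsilon/4$. By Lemma~\ref{lem:mom}(b), we can choose $\omega_b=\omega_b^*+\varepsilon\gamma\tilde\omega_b(G)$ so that $\omega\in(1+\varepsilon)\gamma\mathcal W$ and
\[
\E\omega=\omega^*,\qquad\E[\omega s]=0,\qquad\E[\omega_bG]=\theta\gamma V_b.
\]
Set $g_k=0$ for $k\notin\mathcal J$. For $k\in\mathcal J$, we construct in increasing order functions $g_k$ of $(s,G)$ with $|g_k|\le\kappa z_k^2$ and
\begin{equation}
\E g_k=0,\quad\E[g_ks]=2\sign(q_k)\tau_k^2,\quad\E[g_kG]=\theta\tau_k^2v_k.\label{eq:target}
\end{equation}

Suppose that the earlier channels have been constructed. They determine $z_k$. If $\tau_k=0$, take $g_k=0$. Otherwise, observe that padding the earlier channels with zeros gives a centered pair. Hence $z_k$ is bounded and
\[
\E z_k^2\le\rho_k^2\le(M\eta\tau_k)^2.
\]
By linearity and \eqref{eq:exc}, $\E z_k=z_k^*$ and $\|\E[z_kG]\|\ge\theta t_k/\alpha$. Let $\sigma_k$ be the larger of $|\E z_k|$ and $\|\E[z_kG]\|$. From \eqref{eq:keep} and $\varepsilon\le\alpha$,
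\[
\frac{11}{12}\tau_k\le\Big(1+\frac{8\alpha}{3\varepsilon}\Big)\sigma_k\le\frac{11\alpha}{3\varepsilon}\sigma_k,
\]
so $\sigma_k\ge\eta\tau_k$. Apply Lemma~\ref{lem:mom}(a) with $\sigma=\eta\tau_k$ and $\rho=M\eta\tau_k$. By \eqref{eq:eta}, it permits moments of size $(2+\varepsilon)\tau_k^2$, which covers \eqref{eq:target}. This completes the construction.

\emph{Step 4: The value of the trajectory.}
The resulting pair is centered. Since $1+s\ge0$, $\E s=0$, and $\E Y=0$,
\[
\Delta\ge\E[(1+s)Y]=\E[sY]=2\sum_{j\in\mathcal J}|q_j|\tau_j^2.
\]
Together with \eqref{eq:skip}, this gives $|q|\tau^2\le\Delta$.
\end{proof}

\section{Consequences for Model Predictive Control}

The scheme is explicit in this section, except in Section~\ref{sec:imp}.

\subsection{Cost and Robustness Margin}
Let $c(\bu)$ be a convex cost. By \eqref{eq:sandwich}, one convex program gives a robust solution with
\[
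\inf_{\mathcal U(\gamma,1)}c\ \le\ \inf_{\mathcal C(\gamma)}c\ \le\ \inf_{\mathcal U((1+\varepsilon)\gamma,\kappa_\varepsilon)}c.
\]
The margin computed in \cite[Section IV-C]{Lee} is a lower bound with no guarantee of accuracy. The margin computed from \eqref{eq:cvx} has one.

\begin{corollary}
Suppose that $\bar z(\bu)=0$ and $\bar y(\bu)<0$, as holds for a safe nominal trajectory at which the envelopes are centered. Let $\gamma^*$ and $\gamma^c$ be the suprema of the $\gamma$ for which $\bu\in\mathcal U(\gamma,1)$ and $\bu\in\mathcal C(\gamma)$, respectively. Then
\[
\gamma^*/(2\kappa_1)\le\gamma^c\le\gamma^*.
\]
\end{corollary}
\begin{proof}
Let $2\kappa_1\gamma<\gamma^*$ and $(\omega,g)\in\mathcal A(\bu;2\gamma,\kappa_1)$. Because $\bar z(\bu)=0$, the pair $(\kappa_1\omega,\kappa_1g)$ lies in $\mathcal A(\bu;2\kappa_1\gamma,1)$, so it is safe. The pair $(0,0)$ is safe too, and $(\omega,g)$ lies between them. Thus $\bu\in\mathcal U(2\gamma,\kappa_1)\subseteq\mathcal C(\gamma)$. The upper bound is Lemma~\ref{lem:suff}.
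\end{proof}

\subsection{A Factor Independent of the Horizon}
The horizon disappears from the bound if the safe range of each $z_k$ is comparable to its range under the affine dynamics. This is the case when the constraints are uniformly bounded and the uncertainty moves each state- or disturbance-dependent $z_k$ by at least a fixed amount.

\begin{corollary}
Suppose that, for some $\chi\ge1$, every safe pair with $\omega\in(1+\varepsilon)\gamma\mathcal W$ satisfies $|z|\le\chi(|\bar z(\bu)|+\gamma\xi(R))$. Then \eqref{eq:sandwich} holds with $M$ replaced by $4\chi\alpha/\varepsilon$ in the logarithm in \eqref{eq:kappa}. For fixed $\varepsilon$, the factor is $O(\nu^2\log(2\chi\nu))$ for every $N$.
\end{corollary}
\begin{proof}
Let $\bu$ be robust for the enlarged class. Then all of $\mathcal A'$ is safe, so $\rho_k\le\chi\tau_k$. Repeat the proof of Theorem~\ref{thm:main} with $\mathcal J=\{1,\dots,M\}$, so that the discarded sums are empty, and use $\rho=\chi\tau_k$ in Step 3.
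\end{proof}

\subsection{Implicit Time-discretization}\label{sec:imp}
Suppose that all components of $d_t$ share one envelope $\|\zeta_t\|^2$, where $\zeta_t$ is a vector of affine functions. The standard envelope has this form. Solving the affine part of step $t$ gives
\[
\zeta_t=\hat\zeta_t+E_td_t,
\]
where $\hat\zeta_t$ is affine in $(x_{t-1},u_t,w_t)$. Let $\beta=\max_t\||E_t|\mathbf 1\|$.

\begin{corollary}\label{cor:imp}
Suppose that the safety constraints include $|\zeta_t|<\delta_t$, where $\|\delta_t\|\le D$ for all $t$. If $8\kappa_\varepsilon\beta D\le1$, the implicit scheme satisfies
\[
\mathcal U((1+\varepsilon)\gamma,16\kappa_\varepsilon)\subseteq\mathcal C(\gamma)\subseteq\mathcal U(\gamma,1).
\]
\end{corollary}

The proof is in Appendix~\ref{ap:imp}. For the standard envelope with bounded Jacobians and fixed bounds on the deviations, $\beta D=O(h)$. The step-size condition therefore holds for all small $h$ on a fixed time interval.

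\subsection{Scalability and Other Envelopes}\label{sec:scale}
Condition \eqref{eq:cvx} has $M$ auxiliary variables and $2M$ convex quadratic constraints, plus one for each safety constraint. For envelopes that are quadratic forms in the deviation, one can take $M\le nN(n+m+r)$. For products of ellipsoids and intervals, $J\le n+rN$. In comparison, the condition of \cite{Lee} uses on the order of $nN2^{n+r}$ constraints when the nonlinear coupling is dense.

\begin{remark}
A fixed time-varying linear state feedback preserves causality. Theorem~\ref{thm:main} thus applies to closed-loop tubes, with $\bu$ as the feedforward term and polyhedral input limits included in $y$.
\end{remark}

The framework of \cite{Lee} also admits sharper convex and concave envelopes lying inside \eqref{eq:env}. These can be combined with our condition through the following observation, which is based on the idea of convex difference inclusions \cite{Fiacchini}.

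\begin{lemma}
For any convex upper and concave lower envelopes of the residuals, the control trajectories that are robust for all models between the envelopes form a convex set.
\end{lemma}
\begin{proof}
Fix $\omega$ and a trajectory for $\bu=\lambda\bu^1+(1-\lambda)\bu^2$, where $\bu^1$ and $\bu^2$ are robust. The interval between the envelopes at a convex combination of two points lies in the same combination of the intervals at those points. We can therefore choose residuals for $\bu^1$ and $\bu^2$, step by step, so that $x_t=\lambda x_t^1+(1-\lambda)x_t^2$. Each chosen residual is realized by a convex combination of the two envelopes. Both trajectories are thus safe, and so is their combination.
\end{proof}

Hence the convex hull of $\mathcal C(\gamma)$ and the restriction of \cite{Lee} for the sharper envelopes is again a valid restriction. It contains the restriction of \cite{Lee} and inherits the left inclusion in \eqref{eq:sandwich}.

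\section{Examples and Lower Bounds}

\subsection{Box Tubes and One-sided Envelopes}
\begin{example}
Let $x_0=0\in\R^2$ and $x_1=x_0+(w,w)$ with $|w|\le1$ and zero envelopes. Require $x_{1,1}-x_{1,2}<1$. The system is safe under every enlargement of the uncertainty, and \eqref{eq:cvx} certifies it. Any box containing the reachable states also contains $(1,-1)$. Thus the condition of \cite{Lee} fails, and it admits no converse with finite factors.
\end{example}

\begin{example}
Symmetry of the enlarged envelopes is needed. If $0\le g_1\le\kappa$ and $0\le g_2\le\kappa g_1^2$, then $g_2-\kappa^2g_1\le0$. The tube for the unenlarged envelopes is $[0,1]^2$, where this function reaches $1$. Such an example exists for every $\kappa\ge1$.
\end{example}

\subsection{Sharpness of the Factor}
Call a certificate \emph{decoupled} if it encloses the possible residuals of each step in a set, and then requires safety for all independent choices of residuals from these sets. For a given linearization, this describes \eqref{eq:cvx} and the tubes of \cite{Lee,Leeman,Leeman2,Fang}.

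\begin{theorem}\label{thm:low}
For all integers $r,\ell\ge1$, there is an explicit system with $n=r\ell+1$, $N=M=r2^{\ell+1}$, $\gamma=1$, and no control input that every decoupled certificate rejects. The system is nevertheless safe for all models in $\mathcal F_\kappa$ and all $\omega\in(1+\varepsilon)\mathcal W$ whenever
\[
\kappa(1+\varepsilon)^2<r\ell^2/4.
\]
\end{theorem}

The construction is in Appendix~\ref{ap:low}. Given $n\ge4$ and $N\ge n^2$, take
\[
\ell=\min\{n-1,\lfloor\log_2(N/n)\rfloor-1\},\qquad r=\lfloor(n-1)/\ell\rfloor,
\]
and add idle states and steps. Then $r\ell\ge(n-1)/2$. For fixed $\varepsilon$, every decoupled certificate therefore needs $\kappa=\Omega(\nu\min\{\nu,\log N\})$. This matches \eqref{eq:kappa} up to one logarithm.

\subsection{Hardness of a Constant Factor}
\begin{theorem}
Fix $c\ge1$. Unless $\mathrm P=\mathrm{NP}$, no polynomial-time test accepts every $\bu\in\mathcal U(c\gamma,c)$ and rejects every $\bu\notin\mathcal U(\gamma,1)$, even for the explicit scheme with $N=2$.
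\end{theorem}
\begin{proof}
It is NP-hard to approximate $\|A\|_{\infty\to4}=\max_{\|w\|_\infty\le1}\|Aw\|_4$ within any constant factor \cite{BV}. Let the initial state contain a vector $w$ with $\|w\|_\infty\le\gamma$. The first step produces states $v_i$ with $|v_i|\le\kappa(A_iw)^2$. The second produces a state $o$ with $|o|\le\kappa\sum_iv_i^2$. The largest value of $o$ is $\kappa^3\gamma^4\|A\|_{\infty\to4}^4$.

Run the test with $\gamma=1$ and the constraint $o<a$. Acceptance implies $\|A\|_{\infty\to4}^4<a$, and rejection implies $c^7\|A\|_{\infty\to4}^4\ge a$. Trying polynomially many powers of two for $a$ approximates the norm within a constant factor.
\end{proof}

\section{Conclusion}
We have shown that a convex quadratic restriction for robust nonlinear MPC is necessary as well as sufficient, up to an enlargement of the envelopes that is polylogarithmic in the horizon. The result compares the restriction with everything that can be certified from the same linearization, envelopes, and half-spaces.

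The numerical constant in \eqref{eq:kappa} is large, so the theorem describes how worst-case conservatism scales and does not predict its size on a particular plant. We do not know whether the logarithm between the upper and lower bounds can be removed in general. Its removal would make the factor independent of both the horizon and the step size.

\appendix

\subsection{Proof of Lemma \ref{lem:suff}}\label{ap:suff}
We use the fixed-point argument of \cite{Lee}. Fix a model in $\mathcal F_1$ and $\omega\in\gamma\mathcal W$. For $|g|\le\tau^2$, compute $\mathbf{x}$ and $z$ from the affine dynamics. By \eqref{eq:cvxa}, $|z|\le\tau$. Evaluate the residuals at $\mathbf{x}$ and split them by \eqref{eq:split} to obtain $g'$. The map $g\mapsto g'$ is continuous and $|g'|\le z^2\le\tau^2$. By Brouwer's theorem it has a fixed point. This point gives a solution of \eqref{eq:dyn}, which is safe by \eqref{eq:cvxb}.

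Now take a box certified by \cite[Theorem 4]{Lee}. Let $\tau_k$ be the maximum of $|z_k|$ over the product of this box and the bounding box of the uncertainty set. By disjointness, the maxima within one envelope are attained at a common vertex. The vertex bounds of \cite{Lee} therefore allow every residual with $|d_{t,i}|\le\sum_{k\in\mathcal K_{t,i}}\tau_k^2$. The self-mapping condition then places the state trajectory of every pair in $\mathcal P(\tau)$ inside the box. Hence $|z|\le\tau$ and $y<0$ on $\mathcal P(\tau)$, which is \eqref{eq:cvx}.\qed

\subsection{Proof of Lemma \ref{lem:gain}}\label{ap:gain}
Index rows and column blocks by their positions in the list. Let $(a_b)$ and $(c_k)$ be nonnegative unit vectors. We bound
\[
\Sigma=\sum_{b<k}\|T_{kb}\|a_bc_k
\]
in two ways.

\emph{First bound.} Put $A_i=\sum_{b\le i}a_b^2$ and $C_i=\sum_{k\le i}c_k^2$. Define
\[
F(s,t)=\frac{\|T_{kb}\|}{a_bc_k}\quad\text{for }s\in(A_{b-1},A_b],\ t\in(C_{k-1},C_k],
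\]
and set $F=0$ outside $(0,1]^2$. Then
\[
\Sigma=\int_0^2\!\!\int F(s,\theta-s)\,ds\,d\theta.
\]
Fix $\theta\in(0,2]$, and let $i$ be the first index with $A_i+C_i\ge\theta$. If a pair $b<k$ contributes to the inner integral, then $A_{b-1}+C_{b-1}<\theta\le A_k+C_k$, so $b\le i\le k$. All contributing pairs thus lie in one submatrix $H$. It is $H_i$ if item $i$ is a column block, and $H_{i-1}$ otherwise.

The singular value decomposition gives $H=PQ^T$ with $\|P\|_F^2=\|Q\|_F^2\le\nu\|T\|$. In particular, $\|T_{kb}\|\le\|P_k\|\|Q_b\|_F$. The intervals of $b$ and $k$ have lengths $a_b^2$ and $c_k^2$, so Cauchy--Schwarz gives
\[
\int F(s,\theta-s)\,ds\le\|P\|_F\|Q\|_F\le\nu\|T\|.
\]
Therefore $\Sigma\le2\nu\|T\|$.

\emph{Second bound.} Give the items consecutive intervals of lengths $a_b^2+1/L$ or $c_k^2+1/L$. These intervals fill $[0,3]$. Let $\mu_i$ be their midpoints. Cauchy--Schwarz gives
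\[
\Sigma^2\le\Big(\sum_{b<k}\|T_{kb}\|^2(\mu_k-\mu_b)\Big)\Big(\sum_{b<k}\frac{a_b^2c_k^2}{\mu_k-\mu_b}\Big).
\]
The first factor equals
\[
\sum_{i<L}(\mu_{i+1}-\mu_i)\|H_i\|_F^2\le3\nu\|T\|^2.
\]
For $t$ in the interval of $k>b$, we have $1/(2L)\le t-\mu_b\le2(\mu_k-\mu_b)$. Hence, for each $b$,
\[
\sum_{k>b}\frac{c_k^2}{\mu_k-\mu_b}\le\int_{1/(2L)}^3\frac{2\,dt}{t}=2\ln(6L).
\]
Therefore $\Sigma^2\le6\nu\ln(6L)\|T\|^2$.\qed

\subsection{Proof of Lemma \ref{lem:fact}}\label{ap:fact}
Let $t_k=\sum_b\|T_{kb}\|$ and $\mathcal S=\{X\succeq0\mid\tr X_{bb}\le1\text{ for all }b\}$. It suffices to find $X\in\mathcal S$ with $T_kXT_k^T\ge t_k^2/\alpha^2$ for all $k$, and then to factor $X=VV^T$. By the minimax theorem, such an $X$ exists if, for every $\lambda\ge0$,
\begin{equation}
\max_{X\in\mathcal S}\tr(QX)\ge\frac1{\alpha^2}\sum_k\lambda_kt_k^2,\label{eq:minimax}
\end{equation}
where $Q=T^T\diag(\lambda)T$.

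The set $\mathcal S$ has a strictly feasible point. By semidefinite duality, the left side of \eqref{eq:minimax} is the infimum of $\sum_b\mu_b$ over $\mu>0$ with $\diag(\mu_bI)\succeq Q$. For such $\mu$, the matrix with blocks $\sqrt{\lambda_k/\mu_b}\,T_{kb}$ has order $\nu$ and norm at most one. Apply Lemma~\ref{lem:gain} to this matrix and the vector $(\sqrt{\mu_b})_b$. The result is $\sum_k\lambda_kt_k^2\le\alpha^2\sum_b\mu_b$, which proves \eqref{eq:minimax}.\qed

\subsection{Proof of Lemma \ref{lem:mom}}\label{ap:mom}
(a) The set of moments $\E[g\,(1,s,G)]$ with $|g|\le\kappa z^2$ is convex. It is compact by weak-$*$ compactness of the unit ball of $L^\infty$. Its support function at $(c_0,c_1,c)$ is $\kappa\E[z^2|\psi|]$, where
\[
\psi=c_0+c_1s+\langle c,G\rangle.
\]
Normalize so that $|c_0|+|c_1|+\|c\|=1$. Then $c_1a+\langle c,v\rangle\le\max\{|a|,\|v\|\}$, so it suffices to prove
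\begin{equation}
\E[z^2|\psi|]\ge\frac{\sigma^2}{20\ln(11\rho^2/\sigma^2)}.\label{eq:support}
\end{equation}

Choose $\varphi$ with $\E[z\varphi]\ge\sigma$, where $\varphi$ is either a constant $\pm1$ or the inner product of $G$ with a unit vector. Then $\E\varphi^2=1$ and $\sigma\le\rho$. We claim that
\begin{equation}
\Phi(t):=\E[\varphi^2\mathbf 1_{|\psi|\le t}]\le\min\{1,5t\}.\label{eq:small}
\end{equation}
Only $t<1/5$ needs proof. If $|c_1|\ge1/5$, conditioning on $G$ gives $\Phi(t)\le t/|c_1|\le5t$. Assume from now on that $|c_1|<1/5$. If $c=0$, the event is empty.

If $c\ne0$, let $Z=\langle c,G\rangle/\|c\|$. Then $\E[\varphi^2\mid s,Z]\le\max\{1,Z^2\}$. Given $s$, the event $|\psi|\le t$ confines $Z$ to an interval of length $2t/\|c\|$. The function
\[
\varpi(x)=\max\{1,x^2\}\,e^{-x^2/2}/\sqrt{2\pi}
\]
satisfies $\varpi(x)\le1/2$ and $|x|\varpi(x)\le1/2$. If $\|c\|\ge1/5$, the first bound gives $\Phi(t)\le5t$. If $\|c\|<1/5$, then $|c_0|-|c_1|>2/5$, so $|Z|\ge1/(5\|c\|)$ on the interval. The second bound gives $\varpi\le5\|c\|/2$ there, and again $\Phi(t)\le5t$. This proves \eqref{eq:small}.

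Let $\delta=\sigma^2/(20\rho^2)$. By Cauchy--Schwarz, the event $|\psi|\le\delta$ contributes at most $\rho\sqrt{5\delta}=\sigma/2$ to $\E[z\varphi]$. Applying Cauchy--Schwarz on its complement gives
\[
\frac{\sigma^2}4\le\E[z^2|\psi|]\;\E\Big[\frac{\varphi^2\mathbf 1_{|\psi|>\delta}}{|\psi|}\Big].
\]
By \eqref{eq:small}, the last factor is at most
\[
\int_\delta^\infty\frac{\Phi(t)}{t^2}\,dt\le5\ln\frac1{5\delta}+5=5\ln\frac{4e\rho^2}{\sigma^2}.
\]
Since $4e<11$, inequality \eqref{eq:support} follows.

(b) The matrices $\E[\tilde\omega G]$ with $\|\tilde\omega\|\le1$ likewise form a compact convex set. Its support function at $W$ is $\E\|WG^T\|$. If $W\ne0$ has singular values $\lambda_i$, then
\[
\begin{aligned}
\E\|WG^T\|&=\E\Big(\sum_i\lambda_i^2G_i^2\Big)^{1/2}\\
&\ge\frac{\sum_i\lambda_i^2\,\E|G_i|}{\|W\|_F}=\sqrt{\tfrac2\pi}\,\|W\|_F.
\end{aligned}
\]
As $\sqrt{2/\pi}>3/4$, the set contains $\frac34V$. Replacing $\tilde\omega$ by its odd part preserves this moment and the norm bound, and makes the mean zero.\qed

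\subsection{Proof of Corollary \ref{cor:imp}}\label{ap:imp}
Write $\kappa=\kappa_\varepsilon$, and let $\bu\in\mathcal U((1+\varepsilon)\gamma,16\kappa)$. Replace $\zeta_t$ by $2\hat\zeta_t$ in the envelopes, leaving $y$ unchanged. This gives a causal representation. Take a pair that is admissible for it with parameters $((1+\varepsilon)\gamma,\kappa)$. Its residuals satisfy $\|d_t^*\|_\infty\le4\kappa\|\hat\zeta_t\|^2$. We first show that this pair is safe.

For $0\le t\le N$, define an implicit model $f^{[t]}\in\mathcal F_{16\kappa}$ as follows. At each step $j\le t$, its residual is $d_j^*$ clipped entrywise to $[-16\kappa\|\zeta_j\|^2,16\kappa\|\zeta_j\|^2]$. At later steps, its residual is zero. We claim that, for the given $\omega$, its only trajectory has residuals $d_1^*,\dots,d_t^*,0,\dots,0$.

The claim is clear for $t=0$. Suppose that it holds for $t-1$. The unique trajectory of $f^{[t-1]}$ is safe and has $\zeta_t=\hat\zeta_t$, so $\|\hat\zeta_t\|\le D$. Any trajectory of $f^{[t]}$ agrees with it through step $t-1$. For any $|d_t|\le|d_t^*|$,
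\[
\|\zeta_t-\hat\zeta_t\|\le4\kappa\beta\|\hat\zeta_t\|^2\le\tfrac12\|\hat\zeta_t\|.
\]
Thus $16\kappa\|\zeta_t\|^2\ge\|d_t^*\|_\infty$ and the clipping is inactive. It follows that $d_t=d_t^*$ is the unique solution at step $t$. This proves the claim, and the case $t=N$ shows that the pair is safe.

Let $\hat\tau_t$ be the radii that Theorem~\ref{thm:main} assigns to $2\hat\zeta_t$. By \eqref{eq:tube}, they satisfy \eqref{eq:cvxb}. The rows that express $|\zeta_t|<\delta_t$ give
\[
\tau_t:=\tfrac12\hat\tau_t+|E_t|\mathbf 1\,\|\hat\tau_t\|^2<\delta_t.
\]
Here $\tau_t$ is the left side of the implicit condition \eqref{eq:cvxa}, evaluated at $\hat\tau$. We obtain $\|\hat\tau_t\|\le2D$ and
\[
\|\tau_t\|\le(\tfrac12+2\beta D)\|\hat\tau_t\|\le\|\hat\tau_t\|.
\]
The left sides of \eqref{eq:cvx} depend on the radii only through the numbers $\|\tau_t\|^2$, and are nondecreasing in them. Hence $\tau$ satisfies \eqref{eq:cvx}. The other inclusion is Lemma~\ref{lem:suff}.\qed

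\subsection{Proof of Theorem \ref{thm:low}}\label{ap:low}
Take $h=1$ and $x_0=0$. Divide the horizon into $2^{\ell+1}$ rounds of $r$ steps. A disturbance $\omega_j$ in the unit ball of $\R^r$ enters at the first step of round $j$.

For a dyadic interval $I$ of rounds with $|I|\ge2$, let $I^-$ and $I^+$ be its first and second halves. Let $\psi_I$ be the Haar function, equal to $|I|^{-1/2}$ on $I^-$, to $-|I|^{-1/2}$ on $I^+$, and to zero elsewhere. Define
\[
Z_j=\sum_{|I|\ge4}\psi_{I^+}(j)\sum_{i\in I^-}\psi_{I^-}(i)\,\omega_i.
\]
There are $\ell$ possible lengths of $I$. For each length, a register of $r$ states is overwritten at the start of $I^-$, accumulates the inner sum during $I^-$, and holds it during $I^+$. These updates are linear, and $Z_j$ is a linear function of the state throughout round $j$.

Step $i$ of round $j$ has the single channel $z=(Z_j)_i$, and its residual $z^2$ is added to one further state $o$. The safety constraint is
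\[
o_N<2^{\ell+1}r\ell^2/4.
\]

The Haar functions are orthonormal, so $\sum_j\|Z_j\|^2\le\sum_j\|\omega_j\|^2$. In the enlarged class, therefore, $o_N\le\kappa(1+\varepsilon)^22^{\ell+1}$. This proves the safety claim.

Let $\beta_j$ be the number of intervals $I$ with $|I|\ge4$ and $j\in I^+$. The corresponding halves $I^-$ are disjoint. On each of them, the absolute values of the coefficients in $Z_j$ sum to one. Hence every coordinate of $Z_j$ attains the value $\beta_j$ for some $\omega\in\mathcal W$. A decoupled certificate must allow the residual $\beta_j^2$ at every step of round $j$. The average of $\beta_j$ is $\ell/2$, so the certificate must allow
\[
o_N=r\sum_j\beta_j^2\ge2^{\ell+1}r\ell^2/4,
\]
which violates the constraint.\qed

\end{document}
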